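# Optimal Hereditary Criteria for Skipping Unfounded Set Checks in HEX-Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX-programs connect answer set programs to external sources. Their evaluation ends with a costly search for unfounded sets, which may be skipped if no dependency cycle passes through an external atom. This criterion is *hereditary*: it survives deleting ground rules and adding facts. We ask for the most general hereditary criterion. For given sources, we show that a cycle matters only if all its dependencies take effect under the same interpretation. The absence of such cycles justifies skipping the check for every finite ground program, and it is the most general hereditary criterion for normal programs with convex external literals. For unknown sources, we show that the most general hereditary criterion is decidable for function-free programs with variables, negation and disjunction, but without built-ins. The problem is EXPSPACE-complete, and PSPACE-complete for each fixed arity bound of at least three. If facts may be added but rules may not be deleted, it becomes undecidable.

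**Keywords:** Answer Set Programming, External Sources, Unfounded Sets, FLP Semantics, Decidability

## 1 Introduction

HEX-programs [6] extend Answer Set Programming (ASP) with external atoms, whose truth values are computed by outside sources from the extensions of input predicates. A solver first computes candidates, treating external atoms as guesses to be verified. It then searches each candidate for an unfounded set (UFS), in order to reject atoms that support themselves through a source.

Eiter, Fink, Krennwallner, Redl and Schüller [3,4] showed that the second step can be omitted if the dependency graph has no *e-cycle*, that is, no cycle through the input of an external atom. Eiter and Kaminski [7] strengthened this criterion by using semantic information about the sources to remove edges from the graph. These conditions are sufficient, but they do not tell us how far such criteria can go.

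The absence of e-cycles is preserved when ground rules are deleted and facts are added. This property is valuable, since a single analysis then covers all input data and all choices of rules that the data switch on. There is a largest sound criterion with this property, and we call the programs satisfying it *robust*. Which programs are robust, and can they be recognized? Our contributions are as follows.

- **Given sources.** The check can fail only if some e-cycle is *live*, meaning that all its edges take effect at a single interpretation (Theorem 1). This holds for finite ground programs with disjunction and arbitrary sources. The resulting criterion is strictly more general than removing every edge that never takes effect. For normal programs with convex external literals, it characterizes robustness (Theorem 2).

- **Unknown sources.** For function-free programs without built-ins, it is decidable whether all groundings are robust under all sources. The problem is EXPSPACE-complete with or without disjunction (Theorems 3 and 4). The main difficulty is disjunction, which for ground programs raises the complexity from coNP to $\Pi_2^p$. We show that every counterexample can be rebuilt from nested paths, each of which needs only a few constants at a time.

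- **The role of rule deletion.** It is undecidable whether the check can be skipped for all added facts, even for normal, negation-free programs with one external atom (Theorem 5).

## 2 Preliminaries

A program is a finite set of rules

$$a_1\lor\dots\lor a_k\leftarrow b_1,\dots,b_m,\ \mathrm{not}\ b_{m+1},\dots,\mathrm{not}\ b_n ,$$

where the $a_i$ are ordinary atoms and the $b_j$ are ordinary or external atoms. Terms are variables or constants, and there are no built-in predicates. An external atom has the form $\&g[\mathbf p](\mathbf t)$, where $\mathbf p$ lists its input predicates. We include term inputs in $\mathbf t$, whose length is the *arity* of the atom.

We write $H(r)$, $B(r)$, $B^+(r)$ and $B^-(r)$ for the head, the body, and the positive and negated body atoms of a rule $r$. The set of ordinary atoms in $B^+(r)$ is $B^o(r)$. A program is *normal* if no head has more than one atom.

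An *interpretation* is a finite set of ordinary ground atoms. An *oracle* assigns each ground external atom a truth value under each interpretation. This value may depend on the extensions of the input predicates in any way, but not on the rest of the interpretation.

For a ground program $\Pi$ and fixed oracles, let

$$f\Pi^A=\{r\in\Pi\mid A\models B(r)\},\qquad o\Pi^A=\{H(r)\leftarrow B^o(r)\mid r\in f\Pi^A\}.$$

Then $A$ is an *answer set* if it is a minimal model of the FLP reduct $f\Pi^A$ [8]. It is a *candidate* if it is a minimal model of $o\Pi^A$. The candidates are the compatible sets of [3] without their replacement atoms.

A candidate $A$ is *spurious* if some $X\subsetneq A$ is a model of $f\Pi^A$. In that case $A\setminus X$ is an unfounded set, and the UFS check rejects $A$.

**Definition 1 (Robustness).** A ground program $\Pi$ is *check-free* if it has no spurious candidate. It is *robust* if $R\cup F$ is check-free for every $R\subseteq\Pi$ and every finite set $F$ of ground facts. A program, possibly with variables, is *universally robust* if every finite set of its ground instances, over arbitrary constants, is robust under all oracles.

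Call a class of ground programs *hereditary* if it is closed under deleting rules and adding facts. The robust programs form the largest hereditary class of check-free programs.

The dependency graph of [3] has an edge $a\to b$ if $a\in H(r)$ and $b\in B^o(r)$ for some rule $r$. It has an edge $a\to_e b$ if $a\in H(r)$ and the predicate of $b$ is an input of an external atom of $r$. An e-cycle is a cycle with at least one $\to_e$-edge, where [3] also permits traversing ordinary edges backwards. The programs without e-cycles form a hereditary class of check-free programs, so they are robust.

## 3 Deciding Which E-Cycles Matter

In this section, programs are ground and the oracles are fixed. The edges of an e-cycle may all be real dependencies and yet take effect under different interpretations. We therefore consider one interpretation at a time.

**Definition 2 (Live E-Cycle).** Let $Z\subseteq A$ be interpretations. The graph $G_\Pi(Z,A)$ has the vertex set $A\setminus Z$. It has an edge from $a$ to $b$ labeled $r$ whenever

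$$r\in f\Pi^A,\qquad a\in H(r),\qquad Z\not\models B(r),\qquad Z\cup\{b\}\models B(r).$$

The edge is *ordinary* if $b\in B^o(r)$, and *external* otherwise. A *live e-cycle* of $\Pi$ is a simple directed cycle, possibly of length one, that lies in some $G_\Pi(Z,A)$ and has an external edge.

For an external edge, all ordinary literals of $r$ already hold in $Z$. Adding $b$ must then change the value of an external atom, so $a\to_e b$. Hence every live e-cycle is an e-cycle.

The next theorem is a counterpart of the local version of Thomas' rule for Boolean networks [11]. The additional point is to force an external edge onto the cycle, also in the presence of disjunction.

**Theorem 1 (Relevance of Live E-Cycles).** *If $A$ is a spurious candidate of a ground program $\Pi$, then $G_\Pi(Z,A)$ contains a live e-cycle for some $Z\subsetneq A$. Consequently, every ground program without live e-cycles is robust.*

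*Proof.* Let $X\subsetneq A$ be a model of $f\Pi^A$. We enumerate $A\setminus X$ as $u_1,u_2,\dots$ as follows. As long as $X\cup\{u_1,\dots,u_{i-1}\}\neq A$, this set violates $H(r_i)\leftarrow B^o(r_i)$ for some $r_i\in f\Pi^A$, because $A$ is a candidate. Choose $u_i\in H(r_i)\cap A$. Since $X$ satisfies $r_i$ and is disjoint from $H(r_i)$, we have $X\not\models B(r_i)$.

Thus there is a maximal $Z$ with $X\subseteq Z\subsetneq A$ such that $Z\not\models B(r_i)$ for all $u_i\notin Z$. Let $b\in A\setminus Z$. Then $Z\cup\{b\}\models B(r_i)$ for some $u_i\notin Z$: if $Z\cup\{b\}=A$, take $u_i=b$, and otherwise use the maximality of $Z$.

So every vertex of $G_\Pi(Z,A)$ has an incoming edge that starts at some $u_i$ and is labeled $r_i$. These edges contain a simple cycle. The ordinary ones among them lead from $u_i$ to some $u_j$ with $j<i$, so the cycle has an external edge.

Finally, deleting rules and adding facts creates no edge in any $G_\Pi(Z,A)$. ∎

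A literal is *convex* if, whenever it is true under $I$ and $K$, it is true under every $J$ with $I\subseteq J\subseteq K$ (cf. [1]). Monotone and antimonotone literals are convex, as are cardinality constraints with a lower and an upper bound.

**Theorem 2 (Optimality).** *A normal ground program whose external literals are convex is robust iff it has no live e-cycle.*

*Proof.* One direction is Theorem 1. For the other, take a live e-cycle in $G_\Pi(Z,A)$ with vertex set $U$ and label set $R$, and let $A'=Z\cup U$. The body of each $r\in R$ holds in $A$ and in $Z\cup\{b\}$, where $b$ is the target of its edge. By convexity, it holds in $A'$.

Moreover, $B^o(r)\subseteq Z\cup\{b\}$, and $B^o(r)\subseteq Z$ if the edge is external. Starting at an external edge and going backwards around the cycle, the rules $H(r)\leftarrow B^o(r)$ derive all of $U$ from $Z$. Hence $A'$ is a candidate of $R$ together with the facts $Z$. It is spurious, since $Z$ falsifies all bodies in $R$. ∎

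**Example 1.** In Granovetter's threshold model [10], person $i\in\{1,\dots,n\}$ joins an activity if at least $t_i\in\{0,\dots,n-1\}$ others do. With a source that counts the others, this reads

$$\mathit{join}(i)\leftarrow\&\mathit{others}[\mathit{join}](i,t_i)\qquad(1\le i\le n).$$

If $t_i>0$, then every $\mathit{join}(j)$ with $j\ne i$ can change the value of this external atom. So the persons with positive thresholds form a complete graph of real dependencies, which no pruning of irrelevant inputs can break.

However, $\mathit{join}(i)$ has an outgoing edge in $G_\Pi(Z,A)$ only if $Z$ contains exactly $t_i-1$ *join*-atoms, and it never has an edge to itself. If the positive thresholds are distinct, there is thus no live e-cycle. If $t_i=t_j>0$ with $i\neq j$, any $t_i-1$ further persons yield a live e-cycle of length two. The program is therefore robust iff its positive thresholds are pairwise distinct.

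**Example 2.** Convexity cannot simply be dropped from Theorem 2. Let $\Pi=\{a\leftarrow\&g[a,b,c]();\ b\leftarrow a\}$, where the source computes $c\lor(b\land\lnot a)$. There is a live e-cycle in $G_\Pi(\emptyset,\{a,b,c\})$. But the first rule belongs to the reduct for a candidate only if $c$ is a fact, and then its body holds in every model of that reduct. So $\Pi$ is robust.

## 4 Deciding Robustness for Unknown Sources

We now fix a program $\Pi$ that may contain variables. An *instance* is a ground instance of one of its rules. We consider only atoms formed with the predicates, and the external predicates with input lists, that occur in $\Pi$. Let $w\geq 1$ bound all arities and the number of variables in each rule.

Constants that do not occur in $\Pi$ are called *elements*, and $el(x)$ is the set of elements in a ground atom or rule $x$. We say that $x$ is *over* $S$ if $el(x)\subseteq S$, and *above* $S$ if $el(x)\supsetneq S$.

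### 4.1 Eliminating the Oracles

The following notions are relative to a set $Q$ of predicates, which are meant to occur in the unfounded set. An instance is *free* if one of its external atoms has an input predicate in $Q$.

**Definition 3 (Configuration).** A *configuration* $\gamma=(L,T,O,W)$ consists of a finite set $L$ of elements, disjoint sets $T$ and $O$ of ordinary or external atoms over $L$, and a set $W\subseteq T$ of ordinary atoms. Atoms over $L$ outside $T\cup O$ are *open*. For a set $V$ of open ordinary atoms, let $\gamma+V=(L,T\cup V,O,W\cup V)$. For $S\subseteq L$, let $\gamma|S$ be the restriction of $\gamma$ to $S$ and the atoms over $S$.

Intuitively, $T$ and $O$ hold the true and the false atoms. The set $W$ holds the true atoms that were derived rather than given.

**Definition 4 (Derivable Set).** An instance $r$ over $L$ *fires on* a set $V$ of open ordinary atoms in $\gamma$ if

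1. $B^+(r)\subseteq T$ and $B^-(r)\subseteq O$;
2. $r$ is free or $B^+(r)\cap W\neq\emptyset$; and
3. $H(r)\subseteq O\cup V$ and $H(r)\cap V\ne\emptyset$.

A set $M$ of open ordinary atoms is *derivable* in $\gamma$ if for every $Y\subsetneq M$, some instance fires on $M\setminus Y$ in $\gamma+Y$.

A *witness* consists of a set $Q\neq\emptyset$, a configuration $\gamma$ with $W=\emptyset$, and a set $U$ that is derivable in $\gamma$ and contains an atom of each predicate in $Q$.

**Lemma 1 (Oracle Elimination).** *$\Pi$ is universally robust iff it has no witness.*

*Proof.* Let $R$ be a finite set of instances, $F$ a finite set of facts, and $A$ a spurious candidate of $R\cup F$. Let $X\subsetneq A$ be a model of the reduct, $U=A\setminus X$, and $Q$ the set of predicates in $U$. Let $L$ contain the elements of $R$. Among the atoms over $L$, put those that are false under $A$ into $O$, and those that are true under $A$ and not in $U$ into $T$.

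For $Y\subsetneq U$, the set $X\cup Y$ violates $H(r)\leftarrow B^o(r)$ for some $r$ in the reduct. We have $r\in R$, since $F\subseteq X$. Conditions 1 and 3 for firing on $U\setminus Y$ in $\gamma+Y$ follow. As $X$ satisfies $r$ but not its head, $X\not\models B(r)$. So either $B^o(r)$ meets $Y$, or an external atom of $r$ differs between $X$ and $A$, in which case $r$ is free. This is condition 2.

Conversely, given a witness, let $R$ consist of one firing instance for each $Y\subsetneq U$. Let $F$ be the set of ordinary atoms in $T$, and let $A=F\cup U$. Under interpretations that agree with $A$ on its input predicates, let an external atom be true iff it is in $T$. Under all other interpretations, give it the opposite value.

Every rule of $R$ then has a true body and a true head under $A$, and derivability makes $A$ a candidate of $R\cup F$. By condition 2, all bodies in $R$ are false under $F$. Thus $A$ is spurious. ∎

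For normal programs, this yields an exact syntactic version of the e-cycle criterion.

**Definition 5 (Induced E-Cycle).** An *induced e-cycle* of a normal program is a sequence of instances $r_0,\dots,r_{m-1}$ whose heads $a_0,\dots,a_{m-1}$ are distinct and form a set $U$ such that, with indices modulo $m$:

1. for each $i$, either $B^+(r_i)\cap U=\{a_{i+1}\}$, or $B^+(r_i)\cap U=\emptyset$ and the predicate of $a_{i+1}$ is an input of an external atom of $r_i$;
2. the second alternative holds for at least one $i$; and
3. no atom of any $B^-(r_i)$ lies in $U$ or in any $B^+(r_j)$.

**Corollary 1.** *A normal program is universally robust iff it has no induced e-cycle.*

*Proof.* If the program is not universally robust, Theorem 1 provides a live e-cycle under some oracles. Its labels form an induced e-cycle.

Conversely, given an induced e-cycle, let $T=\bigcup_iB^+(r_i)\setminus U$ and $O=\bigcup_iB^-(r_i)$, and let $Q$ be the set of predicates in $U$. For $Y=\emptyset$, a rule satisfying the second alternative fires. For $\emptyset\ne Y\subsetneq U$, a rule $r_i$ with $a_i\notin Y$ and $a_{i+1}\in Y$ fires. So there is a witness. ∎

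**Example 3.** Every grounding over a nonempty domain of

$$\mathit{trusted}(X)\leftarrow \mathit{member}(X),\ \&\mathit{rep}[\mathit{member}](X)\qquad\quad \mathit{member}(X)\leftarrow \mathit{trusted}(X)$$

has an e-cycle. But an induced e-cycle that contains $\mathit{trusted}(c)$ must also contain $\mathit{member}(c)$, which rules out the second alternative. So the program is universally robust. This changes if the second rule is replaced by $\mathit{member}(Y)\leftarrow \mathit{trusted}(X),\mathit{invites}(X,Y)$.

### 4.2 Witness Decomposition

With disjunction, deriving an atom may require case distinctions that range over arbitrarily many elements. We show that it suffices to distinguish cases on atoms with the same set $S$ of elements, and to settle each case by deriving only atoms above $S$.

**Definition 6 (Run).** An *$S$-run* is a finite sequence of configurations with $S\subseteq L$ and $|L|\le 2w$, each obtained from its predecessor $\gamma$ by one of the moves below. It *reaches* a set $G$ if some instance fires on $G$ in its last configuration.

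- **(M1)** Add an element, leaving the new atoms open, or remove an element outside $S$ together with its atoms.
- **(M2)** Put an open atom that is not over $S$ into $T$ or into $O$.
- **(M3)** Pass to $\gamma+V$, where all atoms of $V$ have the same element set $S'\supsetneq S$ and some instance $r$ fires on $V$ in $\gamma$. For each $N\subsetneq V$ that meets $H(r)$, there must be an $S'$-run from $(\gamma+N)|S'$ that reaches $V\setminus N$. These are the *subruns* of the move.

The recursion has depth at most $w$, as $|S|<|S'|\le w$. Three observations follow directly from the definition.

- **(O1)** If $S\subseteq S'$, every $S'$-run is an $S$-run.
- **(O2)** If the initial set $W$ is enlarged within $T$, the same moves remain possible. They give the same configurations, up to larger sets $W$.
- **(O3)** If all atoms of $W$ are over $S$, and $S\subseteq K\subseteq L$ with $|K|\le2w$, then (M1) and (M2) lead from $\gamma|S$ to $\gamma|K$.

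A *certificate* consists of a set $Q\ne\emptyset$, a configuration $\gamma_0$ with $L=W=\emptyset$, a set $V_0$ of ordinary atoms that are open in $\gamma_0$, and the following $\emptyset$-runs:

- **(C1)** for each $N\subsetneq V_0$, a run from $\gamma_0+N$ that reaches $V_0\setminus N$;
- **(C2)** for each $q\in Q$, a run from $\gamma_0+V_0$ whose last set $W$ contains an atom with predicate $q$.

**Lemma 2 (Soundness).** *If $\Pi$ has a certificate, then it has a witness.*

*Proof.* Rename elements so that each addition by (M1), in any run or subrun, introduces a globally new element. Call an atom *given* if it is put into $T$ by $\gamma_0$ or by (M2), and *false* if it is put into $O$ in one of these ways. Call it *derived* if it belongs to $V_0$ or to the set $V$ of a move (M3).

Each atom is classified at most once. Within a run, only open atoms are classified, and removed elements never return. Moreover, each $S$-run of the certificate starts with $L=S$, so every atom that it classifies contains an element that it introduced itself. Such an element occurs only in that run and its subruns.

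Let $U$ be the set of derived atoms. Let $\gamma^*$ consist of all elements, the given atoms, the false atoms, and $W=\emptyset$. By (C2), every predicate of $Q$ occurs in $U$. To prove derivability, take $Y\subseteq U$ such that no instance fires on $U\setminus Y$ in $\gamma^*+Y$. We must show $Y=U$.

Suppose that $r$ fires on $G\subseteq U$ in a configuration of the certificate with $W\subseteq Y$. All atoms of $T\setminus W$ are given. Hence

$$H(r)\cap G\cap Y\neq\emptyset,\tag{1}$$

for otherwise $r$ would fire on $U\setminus Y$ in $\gamma^*+Y$.

We claim that if a run starts with $W\subseteq Y$, then all atoms derived in it and its subruns lie in $Y$. We use induction on the nesting of subruns, and then along the run. At a move (M3), the set $N=V\cap Y$ meets $H(r)$ by (1). If $N\ne V$, the subrun for $N$ starts with $W\subseteq Y$, and by induction it ends with $W\subseteq Y$. Then (1) gives $(V\setminus N)\cap Y\ne\emptyset$, which is absurd. So $V\subseteq Y$, and the induction hypothesis applies to all subruns of the move. This proves the claim.

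The same argument applied to (C1) gives $V_0\subseteq Y$. The claim now applies to all runs in (C1) and (C2), so $Y=U$. ∎

The converse rests on the next lemma. Its proof selects some head atoms of a rule and declares the others false. Those other atoms may have to be true later. We therefore arrange that one of their elements is removed first, so that any later use concerns a new copy.

**Lemma 3 (Decomposition).** *Let $\gamma=(L,T,O,W)$ be a configuration, and let $S\subseteq L$ with $|S|\le w$ be such that all atoms of $W$ are over $S$. Let $M$ be a set of open ordinary atoms above $S$.*

*(a) Suppose that $M$ is derivable in $\gamma$. Let $\rho$ be any ground rule over $L$ with at most $w$ elements such that $B^+(\rho)\subseteq T\cup M$ and $B^+(\rho)\cap M\ne\emptyset$. Then an $S$-run leads from $\gamma|S$ to a configuration $(L,T',O',W')|el(\rho)$, where*

$$T\cup B^+(\rho)\subseteq T'\subseteq T\cup M,\qquad O\subseteq O',\qquad W'\cap B^+(\rho)\ne\emptyset,\tag{2}$$

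*and all atoms of $O'\setminus O$ are above $S$.*

*(b) Let $G$ be a set of open ordinary atoms over $S$. Suppose that for every $Y\subseteq M$, some instance fires on $G\cup(M\setminus Y)$ in $\gamma+Y$. Then an $S$-run from $\gamma|S$ reaches $G$.*

*Proof.* We first show that (a) for $S$ implies (b) for $S$. Choose a minimal $Y\subseteq M$ such that no instance fires on $M\setminus Y$ in $\gamma+Y$. One exists, since $M$ has this property. Let $\delta$ be $\gamma$ with $M\setminus Y$ added to $O$. Note that $\delta|S=\gamma|S$.

For $Y'\subsetneq Y$, some instance fires on $M\setminus Y'$ in $\gamma+Y'$. Its head meets $Y\setminus Y'$, since it would otherwise fire on $M\setminus Y$ in $\gamma+Y$. Hence $Y$ is derivable in $\delta$.

By assumption, some $r$ fires on $G\cup(M\setminus Y)$ in $\gamma+Y$. Its head meets $G$ by the choice of $Y$, so it fires on $G$ in $\delta+Y$. If $B^+(r)\cap Y=\emptyset$, apply (O3) to $\delta$ and $K=S\cup el(r)$. Otherwise apply (a) to $\delta$, $Y$ and $r$. In both cases $r$ fires on $G$ at the end of the run.

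We now prove (a) by downward induction on $|S|$. For $|S|=w$ it is vacuous, as $M=\emptyset$. So assume (a) and (b) for all larger sets.

*Step 1: partitioning $M$.* We construct blocks $\Delta_1,\Delta_2,\dots$ and element sets $S_1,S_2,\dots$. Write $Z_i=\Delta_1\cup\dots\cup\Delta_i$, with $Z_0=\emptyset$.

While $Z_{i-1}\ne M$, choose an instance $r_i$ that fires on $M\setminus Z_{i-1}$ in $\gamma+Z_{i-1}$. If $B^+(r_i)$ meets $Z_{i-1}$, the *parent* of $i$ is the largest $j$ for which it meets $\Delta_j$. Choose an inclusion-minimal member $S_i$ of $\{el(h)\mid h\in H(r_i)\cap M\}$ such that

$$S_j\not\subseteq S_i\quad\text{if $j$ is the parent of $i$.}\tag{3}$$

We justify below that this is possible. Let

$$M_i=\{a\in M\setminus Z_{i-1}\mid S_i\subseteq el(a)\}.$$

Call $Y\subseteq M_i$ *closed* if it contains some $h\in H(r_i)$ with $el(h)=S_i$, and no instance with a positive body atom in $Y$ fires on $M_i\setminus Y$ in $\gamma+Z_{i-1}+Y$. The set $M_i$ is closed. Let $\Delta_i$ be a minimal closed set. It is nonempty, so the construction terminates.

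To justify (3), suppose that every atom of $H(r_i)\cap M$ contained all elements of $S_j$. These atoms would lie in $M_j\setminus\Delta_j$. Also, $B^+(r_i)$ is contained in $T\cup Z_j$ and meets $\Delta_j$. So $r_i$ would contradict the closedness of $\Delta_j$. Hence some $el(h)$ does not include $S_j$, and any minimal member below it satisfies (3).

*Step 2: properties of a block.* Put

$$V_i=\{a\in\Delta_i\mid el(a)=S_i\},\qquad D_i=\Delta_i\setminus V_i,$$

$$\delta_i=\bigl(L,\ T\cup Z_{i-1},\ O\cup(M_i\setminus\Delta_i),\ \emptyset\bigr).$$

Let $Y\subsetneq\Delta_i$ meet $V_i\cap H(r_i)$. As $Y$ is not closed, an instance with a positive body atom in $Y$ fires on $M_i\setminus Y$ in $\gamma+Z_{i-1}+Y$. Its head meets $\Delta_i\setminus Y$, because $\Delta_i$ is closed. So it fires on $\Delta_i\setminus Y$ in $\delta_i+Y$. This has two consequences.

- **(i)** The set $D_i$ is derivable in $\delta_i+V_i$.
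- **(ii)** For each $N\subsetneq V_i$ meeting $H(r_i)$, an $S_i$-run from $(\delta_i+N)|S_i$ reaches $V_i\setminus N$. This is (b) for $S_i\supsetneq S$, applied to $\delta_i+N$, $D_i$ and $G=V_i\setminus N$.

*Step 3: connecting the blocks.* We prove the following by induction on $i$. If $\rho$ is as in (a) and $\Delta_i$ is the last block that meets $B^+(\rho)$, then there is a run as in (a) such that

$$T'\subseteq T\cup Z_i\qquad\text{and}\qquad S_i\subseteq el(a)\ \text{ for all }a\in O'\setminus O.\tag{4}$$

We first move to a configuration with element set $el(r_i)$. If $i$ has no parent, (O3) takes us to $\gamma|el(r_i)$. If it has parent $j$, we use the induction hypothesis for $j$ and the rule $r_i$. In either case, $r_i$ satisfies firing conditions 1 and 2, and no atom of $M\setminus Z_{i-1}$ is true. By (3) and (4), every false atom over $S_i$ already belongs to $O$.

Using (M2), we can therefore make the true and the false atoms over $S_i$ agree with those of $\delta_i$. We also declare false all open head atoms of $r_i$ that are not over $S_i$. These moves affect only atoms of $M$, which are not over $S$.

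By the minimality of $S_i$, every atom of $H(r_i)\cap M$ over $S_i$ has element set exactly $S_i$. It thus lies in $V_i$ or has been made false. Hence $r_i$ now fires on $V_i$. By (ii) and (O2), the subruns needed for (M3) exist. We apply this move and remove all elements outside $S_i$. The result is $(\delta_i+V_i)|S_i$, up to a larger $W$.

If $B^+(\rho)\cap D_i=\emptyset$, then $B^+(\rho)$ meets $V_i$, and (O3) leads on to $(\delta_i+V_i)|el(\rho)$. Otherwise, (i) allows us to apply (a) for $S_i$ to $\delta_i+V_i$, $D_i$ and $\rho$. By (O1) and (O2), either continuation extends our $S$-run. Its last configuration satisfies (2) and (4). Since $S_i\supsetneq S$, this proves (a). ∎

**Theorem 3 (Decidability).** *Universal robustness of function-free HEX-programs without built-ins is decidable in exponential space, and in polynomial space if arities are bounded by a constant.*

*Proof.* We show that $\Pi$ has a witness iff it has a certificate. One direction is Lemma 2. Given a witness $(Q,\gamma,U)$, let $\gamma_0=\gamma|\emptyset$, let $V_0$ consist of the atoms of $U$ without elements, and let $M=U\setminus V_0$. Lemma 3(b), applied to $\gamma+N$, $S=\emptyset$ and $G=V_0\setminus N$, gives (C1). For (C2), choose $u\in U$ with predicate $q$. If $u\in V_0$, no move is needed. Otherwise apply Lemma 3(a) to $\gamma+V_0$, $S=\emptyset$ and the rule $\leftarrow u$.

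A nondeterministic algorithm guesses $Q$, $\gamma_0$ and $V_0$, and then guesses each required run move by move, reusing the names of removed elements. For (C1) and (M3), it goes through the sets $N$ one after another. It stores at most $w+1$ recursion levels, each with a configuration, an instance and a constant number of atom sets.

If $\Pi$ has $c$ constants and maximal arity $k$, a configuration has at most $|\Pi|\,(c+2w)^k$ atoms. The bounds follow from Lemma 1 and Savitch's theorem. ∎

## 5 Complexity and Undecidability

The bounds of Theorem 3 are tight. Disjunction raises the complexity for ground programs, but this difference disappears in the presence of variables.

**Theorem 4 (Complexity).** *For function-free HEX-programs without built-ins, deciding universal robustness is*

1. *coNP-complete for normal ground programs;*
2. *$\Pi_2^p$-complete for arbitrary ground programs;*
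3. *EXPSPACE-complete for programs with variables, and PSPACE-complete for each fixed arity bound $k\geq3$. Hardness holds already for normal programs.*

*Proof.* (1) Membership follows from Corollary 1. For hardness, take clauses $C_1,\dots,C_m$. Use the rule $c_0\leftarrow\&g[c_m]()$ and the rules $c_j\leftarrow c_{j-1},\ell$ for all $\ell\in C_j$, writing $\lnot x$ as $\mathrm{not}\ x$. An induced e-cycle is exactly a consistent choice of one literal from each clause.

(2) A witness can be guessed, and derivability is in coNP. For hardness we use saturation [5]. Let $\exists\mathbf x\,\forall\mathbf y\,\bigvee_jt_j$ be a formula whose matrix is in disjunctive normal form. Let $D$ consist of $\mathit{sat}$ and the atoms $y,\bar y$ for $y\in\mathbf y$. Obtain $t_j^*$ from $t_j$ by writing $\lnot x$ as $\mathrm{not}\ x$ and $\lnot y$ as $\bar y$. Take the following rules, for all $z\in D$, $y\in\mathbf y$ and $j$:

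$$s\lor\bigvee D\leftarrow\&g[q]()\qquad s\leftarrow z\qquad y\lor\bar y\leftarrow s$$

$$\mathit{sat}\leftarrow s,t_j^*\qquad z\leftarrow \mathit{sat}\qquad q\leftarrow s,D.$$

In a witness, the instance that fires for $Y=\emptyset$ must be free. It is thus the first rule, so $q\in U$ and $D\cup\{s\}\subseteq O\cup U$. For $Y=U\setminus\{q\}$, the last rule must fire, so $D\cup\{s\}\subseteq T\cup U$. As all atoms of $U$ occur in heads, $U=D\cup\{s,q\}$.

Make $x\in\mathbf x$ true iff $x\in T$. If some assignment to $\mathbf y$ falsified all $t_j$, its literals together with $s$ would form a set $Y$ for which nothing fires. So the formula is true.

Conversely, encode a successful assignment to $\mathbf x$ in $T$ and $O$, and let $U=D\cup\{s,q\}$ and $Q=\{q\}$. A set $Y\subseteq U$ for which nothing fires contains $s$, and then at least one atom of each pair $y,\bar y$. It thus contains $\mathit{sat}$, all of $D$, and $q$. So $U$ is derivable.

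(3) Membership is Theorem 3. For hardness we use corridor tiling. The input consists of a set of tiles, relations $\mathcal H$ and $\mathcal V$ of permitted horizontal and vertical neighbors, tiles $d_0$ and $d_f$, and a number $n$ in unary. The question is whether some rectangle of width $2^n$ can be tiled with $d_0$ in its first cell and $d_f$ in its last. This is EXPSPACE-complete, and PSPACE-complete for width $n$ [14].

Add a dummy tile $\#$ that may be placed above every tile. Rows are represented by constants, and columns by tuples $\mathbf b\in\{0,1\}^n$. Let $\tau_d(X,\mathbf b)$ abbreviate $t_d(X,\mathbf b)$ together with $\mathrm{not}\ t_e(X,\mathbf b)$ for all $e\ne d$. For tiles $d,d'\neq\#$ and $(d,e)\in\mathcal V$, take

$$\begin{aligned}
c_{d_0}(X,Y,\mathbf 0)&\leftarrow \mathit{next}(X,Y),\ \&g[q]()\\
c_{d'}(X,Y,\mathbf b^+)&\leftarrow c_d(X,Y,\mathbf b),\ \tau_d(X,\mathbf b),\ \tau_e(Y,\mathbf b)&&\text{if }(d,d')\in\mathcal H\\
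c_{d'}(Y,Z,\mathbf 0)&\leftarrow c_d(X,Y,\mathbf 1),\ \tau_d(X,\mathbf 1),\ \tau_e(Y,\mathbf 1),\ \mathit{next}(Y,Z)\\
q&\leftarrow c_{d_f}(X,Y,\mathbf 1),\ \tau_{d_f}(X,\mathbf 1).
\end{aligned}$$

The second line has $n$ versions, with $\mathbf b=(B_1,\dots,B_i,0,1,\dots,1)$ and $\mathbf b^+=(B_1,\dots,B_i,1,0,\dots,0)$ for $0\le i<n$.

An induced e-cycle, read backwards, starts with the first rule, scans complete rows cell by cell, and ends with $q$. By condition 3 of Definition 5, the tile announced for a cell of the next row is the tile used when that row is scanned. The cycle thus describes a tiling. Conversely, a tiling yields an induced e-cycle if we name its rows by distinct constants and put a row of $\#$ on top. Corollary 1 completes the reduction.

For width $n$, use $n$ constants as columns. All arities are then at most three. ∎

For the programs in part 2, the oracle constructed in Lemma 1 is the identity on $q$. Robustness of disjunctive ground programs is therefore $\Pi_2^p$-hard even for this fixed monotone source. Since live e-cycles for this source can be guessed and verified in polynomial time, Theorem 2 does not extend to disjunction unless the polynomial hierarchy collapses.

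One might wish to drop rule deletion from Definition 1 and keep only the addition of facts. The resulting property cannot be recognized.

**Theorem 5 (Undecidability).** *It is undecidable whether the grounding of $\Pi\cup F$ is check-free for all finite sets $F$ of facts and all oracles. This holds for normal, negation-free programs $\Pi$ with a single external atom.*

*Proof.* Given Datalog programs $P_1,P_2$ with goals $q_1,q_2$, it is undecidable whether $P_2$ derives $q_2$ from every extensional database from which $P_1$ derives $q_1$ [13]. The goals can be taken to be nullary, by joining the original goal predicates with a new extensional predicate. We also assume that the intensional predicates are disjoint.

Let $\Pi$ consist of $P_2$, the rules of $P_1$ with a new atom $a$ added to each body, and

$$a\leftarrow\&g[q_1]()\qquad a\leftarrow q_2\qquad a\leftarrow p(\mathbf X)\ \text{ for each intensional predicate $p$ of $P_1$}.$$

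Write $P_i(D)$ for the least model of $P_i\cup D$. Suppose that $q_1\in P_1(D)$ and $q_2\notin P_2(D)$. Under the identity oracle, $P_1(D)\cup P_2(D)\cup\{a\}$ is a candidate of $\Pi\cup D$. It is spurious, because $P_2(D)$ is a model of the reduct.

Conversely, let $A$ be a candidate of $\Pi\cup F$, and let $X\subsetneq A$ be a model of the reduct. Then $X$ satisfies all rules without external atoms. As $A$ is a candidate, the external rule must belong to the reduct, and $a\notin X$. The external atom thus differs between $X$ and $A$, so $q_1\in A$.

Since $a\notin X$, the set $X\supseteq F$ contains neither $q_2$ nor an intensional atom of $P_1$. For the extensional part $D$ of $F$, we obtain $q_1\in P_1(D)$ and $q_2\notin P_2(D)$. ∎

## 6 Conclusion

We have studied the largest hereditary class of HEX-programs that need no UFS check. For given sources, only live e-cycles can make the check necessary, and they characterize this class for normal ground programs with convex external literals. For unknown sources, the class is decidable even for function-free disjunctive programs with variables, as long as there are no built-ins.

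Closest to our work are the criteria in [3,4,7]. Theorem 1 applies whenever the dependency graph has no directed e-cycle after all irrelevant inputs have been pruned, and Example 1 shows that it applies more widely. The idea of using one graph per state comes from Boolean networks. Shih and Dong [12] proved that a network whose local graphs are all acyclic has a unique fixed point. Remy, Ruet and Thieffry [11] proved that two fixed points force a positive cycle in some local graph. For ordinary programs, elementary loops [9] also refine dependency cycles by looking inside the rules, and Definition 4 resembles their outbound condition. Reusing a bounded pool of names, as in Theorem 3, is familiar from Datalog containment [2]. Lemma 3 is what makes it applicable to disjunctive derivations.

Our criteria are more expensive to test than the linear-time criterion of [3], and we have not implemented them. They are suited to an analysis that is done once per encoding, as in Examples 1 and 3. It remains open to find useful tractable approximations of live e-cycles, and to extend Theorem 3 to built-in comparisons and to the dependency declarations of [7].
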